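# A Strictly Feasible Newton-Type Method for Mixed Complementarity Problems with Boundary Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed complementarity problems whose mapping is given only in the interior of the box and may be non-Lipschitzian, or even discontinuous, at the solution. We present a strictly feasible method that needs no formula for the singular terms. Suppose that an accumulation point is a solution with three properties. The vanishing components of the mapping approach a $C^{1,1}$ function on the active face, with a Hölder or another prescribed modulus. This function satisfies a local error bound. The remaining components keep their signs along rays to the face. Then the whole sequence converges Q-quadratically, eventually with one linear system of reduced dimension per iteration. The solution may be degenerate and nonisolated. Convergence is global and Q-quadratic for solvable monotone or $P_*$ problems that are locally Hölder continuous, are $C^{1,1}$ on each open face, and satisfy the usual local error bound. Without a prescribed modulus, no deterministic strictly feasible method has a guaranteed rate.

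**Key Words.** Complementarity problems, non-Lipschitzian mappings, strict feasibility, error bounds, global convergence, quadratic convergence.

## 1 Introduction

Let $X=[l,u]\subseteq\mathbb R^n$ be a box with bounds $-\infty\le l_i<u_i\le+\infty$, and let $X^\circ=(l,u)$ be its interior. The *mixed complementarity problem* (MCP) for a mapping $F$ asks for a point $x^*\in X$ such that $w^*=F(x^*)$ satisfies
$$
w_i^*\ge0\ \text{ if } x_i^*=l_i,\qquad w_i^*=0\ \text{ if } l_i<x_i^*<u_i,\qquad w_i^*\le0\ \text{ if } x_i^*=u_i. \tag{1}
$$
Our only standing assumption is that $F:X^\circ\to\mathbb R^n$ is continuously differentiable.

Models with fractional powers or logarithms often cannot be evaluated or differentiated on the boundary of $X$. For this reason, Kanzow [14] proposed a method that stays in $X^\circ$ and solves one linear system of reduced dimension per iteration. His main result [14, Theorem 4.10] gives Q-superlinear convergence to any accumulation point that is a strongly regular solution, and Q-quadratic convergence if $F'$ is locally Lipschitzian. However, it requires $F$ to be smooth on a full neighbourhood of that solution. This excludes terms that are singular at the solution itself, as happens when a good is not produced or a chemical phase is absent.

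Related feasible methods appear in [15, 20, 21], and the regularity assumption has since been weakened considerably. Daryina, Izmailov and Solodov [6] use an error bound and a rank condition called weak regularity. Nonisolated solutions are treated in [5] for monotone problems, in [7, 10, 11] under piecewise or index error bounds, and in [17] under Hölderian error bounds. In all these results, $F$ is differentiable at the solution.

The results known to us for non-Lipschitzian problems either use the explicit form of the singular terms [1, 3, 22] or bound the work needed to reach approximate stationarity [13]. Lewis and Wylie [18] analyze Newton's method for partly smooth operators at isolated, transversal solutions, and evaluate the operator on the active manifold.

In this paper, we remove differentiability at the solution while keeping strict feasibility and the reduced linear systems. The results are as follows.

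* Theorem 4.7 gives the conclusions of [14, Theorem 4.10] for a new method at *face regular* solutions (Definition 2.3). These include all strongly or weakly regular solutions of smooth problems. They may also be degenerate and nonisolated, and $F$ may fail to be Lipschitzian or continuous there.
* Theorem 4.8 gives Q-quadratic convergence from every interior starting point for locally Hölder continuous mappings that are $C^{1,1}$ on each open face. It covers solvable $P_*$ problems under the usual local error bound, and almost every constant perturbation of a $P_0$ problem on a bounded box.
* Proposition 5.1 gives the same conclusion for strictly complementary ideal chemical equilibria, where $F$ can be unbounded near the solution.
* Proposition 5.2 shows that the modulus of continuity in our assumptions cannot be omitted.

Several ingredients are known. The reduction to an overdetermined system on an identified face is that of [5, 6]; see also [8]. The damping of the linear system is that of Yamashita and Fukushima [23], and discarding unsuccessful Newton steps is the watchdog technique [2]. Our global analysis adapts arguments from [9, 12, 16]. The new device is to move radially towards the face, faster than the singularity can act, *before* linearizing, and then to linearize in the inactive variables only.

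Section 2 introduces face regularity, Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains two examples, and Section 6 discusses limitations.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$th unit vector, and index sets as subscripts select subvectors and submatrices. We write $\eta^\pm=\max\{\pm\eta,0\}$ and set $1/\infty=0$.

## 2 Preliminaries

We first say what a solution is when $F$ is undefined on the boundary.

**Definition 2.1** *A point $(x^*,w^*)\in X\times[-\infty,\infty]^n$ is a* solution pair *if it satisfies (1) and is the limit of a sequence $(x^\nu,F(x^\nu))$ with $x^\nu\in X^\circ$.*

Let $r(x):=\|\operatorname{mid}(x-u,F(x),x-l)\|$ be the natural residual, where mid is the componentwise median. A limit $(x^*,w^*)$ as above satisfies (1) if and only if $r(x^\nu)\to0$.

If $F$ extends continuously to $X$, then $w^*=F(x^*)$ and we recover the usual solution set $S$. In this case, the usual *local error bound* at $x^*\in S$ requires a $\kappa>0$ such that
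$$
\operatorname{dist}(x,S)\le\kappa\,r(x)\qquad\text{for all }x\in X\text{ near }x^*. \tag{2}
$$

A *pattern* $\pi=(A,b,E)$ consists of an index set $A$, finite bounds $b_i\in\{l_i,u_i\}$ for $i\in A$, and an index set $E$ containing $I:=\{1,\dots,n\}\setminus A$. Put $\sigma_i=1$ if $b_i=l_i$ and $\sigma_i=-1$ if $b_i=u_i$. The *gap* of $z$ and the *fan* of $x\in X^\circ$ are
$$
t(z):=\|z_A-b\|,\qquad W(x):=\{z\in X^\circ \mid z_A-b=\tau(x_A-b)\text{ for some }\tau\in(0,1]\}.
$$
Note that $z\in W(x)$ implies $W(z)\subseteq W(x)$. The pattern of a solution pair is given by
$$
A=\{i\mid x_i^*\in\{l_i,u_i\}\},\qquad b=x_A^*,\qquad E=\{i\mid w_i^*=0\}.
$$
Thus strict complementarity means $E=I$.

The algorithm uses a function $\vartheta$ with $\vartheta(0)=0$ and $0<\vartheta(t)\le\min\{t,t^2\}$ for $t>0$. We call a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ *admissible* if
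$$
\omega(\vartheta(t))=O(t^2)\qquad\text{as }t\downarrow0. \tag{3}
$$
This implies $\omega(t)\to0$ as $t\downarrow0$. Conversely, every modulus with this limit is admissible for a suitable $\vartheta$. Our default is $\vartheta(t)=\min\{t,t^2,e^{-(\ln t)^2}\}$. It makes all Hölder moduli $Ct^\theta$, $\theta>0$, admissible at once.

**Definition 2.2** *Let $\pi$ be a pattern, let $x^*\in X$ satisfy $x_A^*=b$ and $y^*:=x_I^*\in(l_I,u_I)$, and let $W$ be $X^\circ$ or a fan. A $C^1$ mapping $G$, defined near $y^*$, is a* trace *of $F$ at $x^*$ on $W$ if, for some admissible $\omega$,*
$$
\|F_E(z)-G(z_I)\|\le\omega(t(z))\qquad\text{for all }z\in W\text{ near }x^*. \tag{4}
$$
*It is a* $C^{1,1}$ trace *if $G'$ is also Lipschitzian near $y^*$.*

By default, the algorithm uses difference quotients. It may use exact derivatives instead. In that case we add a requirement to Definition 2.2: the quantity $\|F'(z)_{EI}-G'(z_I)\|$ must tend to zero as $z\to x^*$ in $W$, and for a $C^{1,1}$ trace it must be at most $\omega(t(z))$. No bound is placed on derivatives with respect to $z_A$. Unless stated otherwise, both default choices are in force.

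**Definition 2.3** *A solution pair $(x^*,w^*)$ is* face regular *if the following hold for its pattern.*

*(A1) $F$ has a trace $G$ at $x^*$ on $X^\circ$.*

*(A2) There are $c>0$ and neighbourhoods $\mathcal U$ of $(x^*,w^*)$ and $V$ of $x^*$ such that $\sigma_iF_i(z)\ge c$ whenever $i\notin E$, $(x,F(x))\in\mathcal U$ and $z\in W(x)\cap V$.*

*(A3) There is $\kappa>0$ such that $\operatorname{dist}(y,G^{-1}(0))\le\kappa\|G(y)\|$ for all $y$ near $y^*$.*

*(A4) $G$ is a $C^{1,1}$ trace, or $y^*$ is an isolated zero of $G$.*

Condition (A1) implies $G(y^*)=0$. Condition (A2) holds whenever $F_i$ has a finite or infinite limit at $x^*$ for each $i\notin E$. The next result helps to verify (A3).

**Lemma 2.4** *Let (A1) hold.*

*(a) If $G(y^*+v)=0$ for all small $v\in\ker G'(y^*)$, then (A3) holds.*

*(b) $G'(y^*)$ is injective if and only if (A3) holds and $y^*$ is an isolated zero of $G$.*

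*(c) Let $F$ be continuous on $X$ and satisfy (2). If every solution $\bar x$ near $x^*$ has $\bar x_A=b$ and $F_E(\bar x)=0$, then (A3) holds.*

**Proof.** (a) Write $y=y^*+v+v'$ with $v\in\ker G'(y^*)$ and $v'$ orthogonal to this kernel. Since $G'$ is continuous,
$$
G(y)=G(y)-G(y^*+v)=G'(y^*)v'+o(\|v'\|)\qquad\text{as }y\to y^*.
$$
Hence $\operatorname{dist}(y,G^{-1}(0))\le\|v'\|=O(\|G(y)\|)$.

(b) Both statements are equivalent to $\|y-y^*\|=O(\|G(y)\|)$ near $y^*$.

(c) By (4), $G(y)=F_E(y,b)$. Let $z=(y,b)$ be near $x^*$. The components of the residual at $z$ vanish for $i\notin E$ and are bounded by $|F_i(z)|$ for $i\in E$. Thus $r(z)\le\|G(y)\|$. A solution $\bar x$ nearest to $z$ is near $x^*$, so $G(\bar x_I)=0$. Finally, $\|y-\bar x_I\|\le\kappa r(z)$ by (2). □

Suppose that $F$ is $C^1$ on a full neighbourhood of $x^*\in S$. Then (A1) and (A2) hold with $G=F_E(\cdot,b)$ and a linear $\omega$, for every $\vartheta$ and also with exact derivatives. The trace is $C^{1,1}$ if $F'$ is locally Lipschitzian. By Lemma 2.4, $x^*$ is face regular if $F'(x^*)_{EI}$ has full column rank, which is the weak regularity of [6]. In particular, nonsingularity of $F'(x^*)_{II}$ suffices. This is only the first of the two conditions that make up strong regularity in [14, Definition 2.4].

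We now turn to singular mappings. Call $F$ *facewise smooth* if it extends to a locally Hölder continuous mapping on $X$ whose restriction to the relative interior of each face, including $X^\circ$, has a locally Lipschitzian derivative. On the nonnegative orthant, examples are $x_i^\theta$, $x_i\ln x_i$, $\prod_ix_i^{\theta_i}$ and $(\sum_ix_i^\theta)^{1/\theta}$ with positive exponents, and all $C^2$ functions of such terms.

**Proposition 2.5** *Let $F$ be facewise smooth.*

*(a) Every solution has a $C^{1,1}$ trace and satisfies (A1), (A2) and (A4).*

*(b) For almost every $q\in\mathbb R^n$, all solutions of the MCP for $F-q$ are face regular.*

*(c) If (2) holds at $x^*\in S$, then the face regular solutions are dense in $S$ near $x^*$.*

**Proof.** For (a), take $G=F_E(\cdot,b)$.

For (b), apply Sard's theorem to $y\mapsto F_I(y,b)$ on each of the finitely many open faces. For almost every $q$, the vector $q_I$ is a regular value for each face. Then $G'(y^*)$ is injective at every solution, and Lemma 2.4(b) applies.

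For (c), note that (2) holds at all solutions near $x^*$. In a nonempty relatively open set of such solutions, choose one at which as few as possible of the quantities $x_i-l_i$, $u_i-x_i$, $F_i(x)$ vanish. By continuity and minimality, the same quantities vanish at all nearby solutions. Now apply Lemma 2.4(c). □

At strictly complementary solutions of continuous monotone problems, the modulus is automatic.

**Proposition 2.6** *Let $F$ be continuous and monotone on $X$, and let $x^*\in S$ satisfy $E=I$. If $G=F_I(\cdot,b)$ has a Lipschitzian derivative near $y^*$, then $G$ is a $C^{1,1}$ trace with $\omega(t)=C\sqrt t$.*

**Proof.** Let $z$ be near $x^*$, put $t=t(z)$ and $v=F_I(z)-G(z_I)$, and suppose $v\ne0$. Set $z'=(z_I+\sqrt t\,v/\|v\|,\,b)$. Since $G$ is Lipschitzian and $F_A$ is bounded near $x^*$,
$$
0\le(z-z')^T(F(z)-F(z'))\le-\sqrt t\,\|v\|+Ct.
$$
Hence $\|v\|\le C\sqrt t$. □

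For smooth problems, (A3) and the piecewise error bound of [10] are not comparable. On $[0,\infty)\times\mathbb R$, the mapping $F(x)=(x_2,x_2^2)$ satisfies (A3) at the origin and violates even (2). The mapping $F(x)=(x_2^2-x_1,0)$ satisfies the piecewise error bound there and violates (A3).

## 3 Algorithm

To see the difficulty, take $X=[0,\infty)\times\mathbb R$ and $F(x)=(1,x_2-x_1^\theta)$ with $0<\theta<1$. The solution is the origin. At $(t,0)$, with the correct active set, the full Newton step of [14] leads to $(0,(1-\theta)t^\theta)$. The error thus grows from $t$ to order $t^\theta$.

We therefore shrink the gap before we evaluate $F$. Given a pattern and $z\in X^\circ$, define $\hat z\in W(z)$ and a measure of the error by
$$
\hat z_I:=z_I,\qquad \hat z_A:=b+\frac{\vartheta(t(z))}{t(z)}(z_A-b),\qquad s(z):=t(z)+\|F_E(\hat z)\|.
$$
If $A=\emptyset$, then $\hat z=z$.

**Procedure 3.1** *(Newton Run from $z\in X^\circ$ with Pattern $\pi$ and Parameter $M>0$)*

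**(N.1) (Approach)** Set $s:=s(z)$ and $g:=F_E(\hat z)$. If $s=0$, then $F(z)=0$: STOP.

**(N.2) (Linearization)** Let $B$ have the columns $(F_E(\hat z+se_i)-g)/s$, $i\in I$. Abandon the run if one of the points $\hat z+se_i$ lies outside $X^\circ$. If exact derivatives are used, set $B:=F'(\hat z)_{EI}$ instead.

**(N.3) (Reduced System)** Solve
$$
(B^TB+s^2\,\mathrm{Id})\,d=-B^Tg, \tag{5}
$$
and set $z_I^+:=z_I+d$ and $z_A^+:=\hat z_A$.

**(N.4) (Acceptance)** Abandon the run unless $z^+\in X^\circ$ and
$$
\|d\|\le Ms,\qquad \max\{s(z^+),\|F_E(z^+)\|\}\le s/2, \tag{6}
$$
$$
\min\{z_i^+-l_i,\,u_i-z_i^+\}\ge1/M\ \ (i\in I),\qquad \sigma_iF_i(z^+)\ge1/M\ \ (i\notin E). \tag{7}
$$
If the run is not abandoned, set $z\leftarrow z^+$ and go to (N.1).

One step costs a linear system of dimension $|I|$, two evaluations of $F$, and either a Jacobian or $|I|$ further evaluations.

For $x\in X^\circ$ and $\delta\ge0$, define a pattern $\pi(x,\delta)$ by
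$$
A=\{i\mid\min\{x_i-l_i,u_i-x_i\}\le\delta\},\qquad E=I\cup\{i\mid |F_i(x)|\le\delta\},
$$
where $b_i$ is the bound nearest to $x_i$, with $l_i$ chosen in a tie. As $\delta$ varies, at most $2n+1$ different patterns occur.

**Algorithm 3.2** *(Strictly Feasible Method for Singular Problems)*

**(S.0) (Initialization)** Choose $x^0\in X^\circ$ and set $k:=0$.

**(S.1) (Newton Runs)** For each pattern $\pi(x^k,\delta)$ in turn, perform a run from $x^k$ with $M=k+1$.

**(S.2) (Global Step)** When all these runs have been abandoned, compute $x^{k+1}\in X^\circ$ by a global strategy. Set $k\leftarrow k+1$ and go to (S.1).

We call the $x^k$ *base points*. A run that is never abandoned is the *final run*. The *iterates* are the base points, followed by the points of the final run if there is one. Points of abandoned runs are discarded, like rejected trial points in a line search. We assume throughout that the algorithm does not stop after finitely many steps.

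The local theory holds for any global strategy. One choice is an iteration of [14, Algorithm 3.1]. If there is no final run, the iterates are then exactly those of [14], and its global convergence theorem is retained.

For singular mappings we use the following *barrier strategy*. Put
$$
H_\mu(x):=F(x)+\mu h(x),\qquad h_i(x):=x_i-\frac1{x_i-l_i}+\frac1{u_i-x_i},\qquad \mu_k:=2^{-k}.
$$
Let $\mu=\mu_{k+1}$. Starting at $x^k$, take Newton steps for $H_\mu=0$, or steepest descent steps for $\frac12\|H_\mu\|^2$. Use Armijo backtracking on $\frac12\|H_\mu\|^2$ and reject points outside $X^\circ$. The first point with $\|H_\mu(x)\|\le\mu$ is $x^{k+1}$.

## 4 Convergence Properties

We begin with the barrier strategy and use two standard facts. First, a matrix $Q$ is a $P_0$-matrix if and only if each $v\ne0$ has an index $i$ with $v_i\ne0$ and $v_i(Qv)_i\ge0$ [4]. Second, put
$$
\eta_i:=(x_i-x_i')(F_i(x)-F_i(x')).
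$$
If $F'$ is a $P_0$-matrix throughout $X^\circ$, then any two distinct points $x,x'\in X^\circ$ have an index with $x_i\ne x_i'$ and $\eta_i\ge0$ [19].

We call $F$ a *$P_*$ mapping* if there is $\gamma\ge1$ such that
$$
\sum_i\eta_i^-\le\gamma\sum_i\eta_i^+\qquad\text{for all }x,x'\in X^\circ. \tag{8}
$$
Monotonicity is the case $\gamma=1$. Letting $x'\to x$ along a line shows that the Jacobians of a $P_*$ mapping are $P_0$-matrices.

**Lemma 4.1** *If $F'(x)$ is a $P_0$-matrix for all $x\in X^\circ$, then each call of the barrier strategy ends after finitely many steps.*

**Proof.** Fix $\mu>0$. We show that the level sets of $\|H_\mu\|$ are compact subsets of $X^\circ$, following an argument of [9].

Otherwise there is a sequence $x^\nu$, with $H_\mu(x^\nu)$ bounded, whose components converge in the extended reals and for which
$$
J:=\{i\mid x_i^\nu\to l_i\text{ or }x_i^\nu\to u_i\}
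$$
is nonempty. Let $\tilde x^\nu$ arise from $x^\nu$ by replacing the components in $J$ with fixed interior values. Then $\tilde x^\nu$ converges in $X^\circ$, so $F(\tilde x^\nu)$ is bounded. Along a subsequence, some fixed $i\in J$ satisfies $(x_i^\nu-\tilde x_i^\nu)(F_i(x^\nu)-F_i(\tilde x^\nu))\ge0$. If $x_i^\nu\to l_i$, then $F_i(x^\nu)$ is bounded above while $h_i(x^\nu)\to-\infty$. This contradicts the boundedness of $H_\mu(x^\nu)$. The case $x_i^\nu\to u_i$ is symmetric.

The matrix $H_\mu'(x)$ is a $P_0$-matrix plus a positive diagonal matrix, so it is nonsingular. On the compact set $\{x\mid\mu\le\|H_\mu(x)\|\le\|H_\mu(x^k)\|\}$, either search direction is therefore continuous, with a directional derivative that is negative and bounded away from zero. The Armijo stepsizes are bounded away from zero on this set. Each step thus reduces $\|H_\mu\|^2$ by a fixed amount, and the claim follows. □

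The next result makes no assumption on the boundary behaviour of $F$. Part (b) is a version of the maximal complementarity of central paths [12].

**Theorem 4.2** *Let $F'$ be a $P_0$-matrix on $X^\circ$, let the barrier strategy be used, and suppose that there is no final run.*

*(a) Every accumulation point of $(x^k,F(x^k))$ in $X\times[-\infty,\infty]^n$ is a solution pair.*

*(b) Let $F$ be a $P_*$ mapping, and let $(\bar x,\bar w)$ be any solution pair with $\bar w$ finite. Then $\{x^k\}$ is bounded, and the pattern of every accumulation point satisfies $\bar x_A=b$ and $\bar w_E=0$.*

**Proof.** Let $k\ge1$, $x=x^k$ and $\mu=\mu_k$. There is $\xi$ with $\|\xi\|\le1$ such that
$$
F(x)=v+\mu(\xi-x),\qquad v_i:=\frac{\mu}{x_i-l_i}-\frac{\mu}{u_i-x_i}. \tag{9}
$$

(a) If $v_i\ge0$, then $\operatorname{mid}(x_i-u_i,v_i,x_i-l_i)=\min\{v_i,x_i-l_i\}\in[0,\sqrt\mu]$. The case $v_i<0$ is symmetric. Since the median is nonexpansive, $r(x)\le\sqrt{n\mu}+\mu(1+\|x\|)$. This proves (a).

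(b) By passing to the limit, (8) also holds for $\eta_i=(x_i-\bar x_i)(F_i(x)-\bar w_i)$. Define
$$
p_i:=\frac{(x_i-\bar x_i)^2}{2}+\frac{\bar x_i-l_i}{x_i-l_i}+\frac{u_i-\bar x_i}{u_i-x_i}+\frac{|\bar w_i|\,|x_i-\bar x_i|}{\mu},
$$
omitting terms with an infinite bound. All these terms are nonnegative. We have
$$
(x_i-\bar x_i)\bar w_i=|\bar w_i|\,|x_i-\bar x_i|,\qquad (x_i-\bar x_i)(\xi_i-x_i)\le\tfrac12(1+|\bar x_i|)^2-\tfrac12(x_i-\bar x_i)^2.
$$
Together with (9), these relations give
$$
\eta_i/\mu\le C-p_i,\qquad C:=2+\tfrac12(1+\|\bar x\|)^2.
$$
Hence $\eta_i^+\le C\mu$ for all $i$. By (8), $\eta_i^-\le\gamma nC\mu$, and so $p_i\le C(1+\gamma n)$.

The first term of $p_i$ shows that $\{x^k\}$ is bounded. The next two show that $x_i^k$ stays away from any bound that $\bar x_i$ does not attain. This gives $\bar x_A=b$. If $\bar w_i>0$, then $\bar x_i=l_i$, and the last term gives $x_i^k-l_i=O(\mu_k)$. Then (9) implies $\liminf F_i(x^k)>0$, so $i\notin E$. The case $\bar w_i<0$ is symmetric. □

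The rest of the analysis is local. We first note that the correct pattern is among those tried.

**Proposition 4.3** *If $(x,F(x))$ is sufficiently close to a solution pair, then the pattern of this pair equals $\pi(x,\delta)$ for some $\delta$.*

**Proof.** Take $\delta>0$ smaller than all nonzero numbers among $x_i^*-l_i$, $u_i-x_i^*$ and $|w_i^*|$. Near the pair, the corresponding quantities for $(x,F(x))$ are below $\delta$ if their limit is zero, and above $\delta$ otherwise. □

The following lemma shows that one step behaves like a step for the smooth mapping $G$, although $G$ is never evaluated.

**Lemma 4.4** *Let $G$ be a trace at $x^*$ on $W$ with $G(y^*)=0$, and let $K>0$. For $z\in W$ near $x^*$, put $y=z_I$ and let $s,g,B,d,z^+$ be as in Procedure 3.1. Then (N.2) does not abandon the run. Moreover, there is a function $\varepsilon(z)$ that tends to zero as $z\to x^*$, and is $O(s)$ for a $C^{1,1}$ trace, such that the following hold.*

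*(a) $s=O(\|z-x^*\|)$, $\|G(y)\|\le2s$ and $\|B-G'(y)\|\le\varepsilon(z)$.*

*(b) If $G$ has a zero within distance $Ks$ of $y$, then $\|d\|\le\varepsilon(z)$.*

*(c) If, in addition, $\|d\|\le Ks$, then $z^+\in W$ and $\max\{s(z^+),\|F_E(z^+)\|\}\le\varepsilon(z)s$.*

**Proof.** Let $t=t(z)$, so that $t\le s$. We write $\varepsilon$ for any quantity with the stated behaviour. By (3) and (4),
$$
\|F_E(z')-G(z_I')\|=O(t^2)\qquad\text{for all }z'\in W\text{ near }x^*\text{ with }t(z')\le\vartheta(t). \tag{10}
$$
With $z'=\hat z$, this gives $g=G(y)+O(t^2)$. The first two estimates in (a) follow.

Since $s\to0$ and $y^*$ is interior, the points $\hat z+se_i$, $i\in I$, belong to $W$. By (10), the $i$th column of $B$ equals
$$
\frac{G(y+se_i)-G(y)}{s}+O(s).
$$
Thus $\|B-G'(y)\|\le\varepsilon$. For exact derivatives, this estimate follows from the requirement after Definition 2.2, applied at $\hat z$. This proves (a).

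For $\|v\|\le Ks$, write
$$
G(y+v)-g-Bv=[G(y+v)-G(y)-G'(y)v]+[G(y)-g]+[G'(y)-B]v.
$$
Each bracketed term on the right contributes at most $\varepsilon s$, so
$$
\|G(y+v)-g-Bv\|\le\varepsilon s. \tag{11}
$$

By (5), $d$ minimizes $\|g+Bv\|^2+s^2\|v\|^2$. Compare it with a vector $v$ such that $G(y+v)=0$ and $\|v\|\le Ks$. Then (11) yields
$$
\|g+Bd\|^2+s^2\|d\|^2\le\varepsilon^2s^2+K^2s^4.
$$
After enlarging $\varepsilon$, we obtain $\|d\|\le\varepsilon$ and $\|g+Bd\|\le\varepsilon s$. This proves (b).

If $\|d\|\le Ks$, then (11) also gives $\|G(y+d)\|\le\varepsilon s$. The points $z^+$ and $\widehat{z^+}$ lie in $W$, have the $I$-part $y+d$, and have gap at most $\vartheta(t)\le s^2$. Hence (c) follows from (10). □

We can now show that a run started near a face regular pair succeeds.

**Proposition 4.5** *Let $(x^*,w^*)$ be face regular with pattern $\pi$. There are $M_*>0$ and a neighbourhood $\mathcal U_*$ of $(x^*,w^*)$ such that no run from $x$ with pattern $\pi$, $M\ge M_*$ and $(x,F(x))\in\mathcal U_*$ is abandoned.*

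**Proof.** Let $z\in X^\circ$ be near $x^*$. By (A3) and Lemma 4.4(a), $G$ has a zero within distance $3\kappa s$ of $z_I$. For a $C^{1,1}$ trace, Lemma 4.4(b) gives $\|d\|=O(s)$. Otherwise $G'(y^*)$ is injective by (A4) and Lemma 2.4(b). The smallest singular value of $B$ is then bounded away from zero, and (5) gives $\|d\|=O(\|g\|)=O(s)$.

Lemma 4.4(c) therefore provides $K_1,\rho,c_1>0$ with the following property. If $z\in X^\circ$ and $\|z-x^*\|\le\rho$, then $z^+$ is defined and lies in $W(z)\cap V$, the test (6) holds with $M=K_1$, and the components of $z_I^+$ have distance at least $c_1$ from their bounds.

Choose $\mathcal U_*\subseteq\mathcal U$ so small that $\|x-x^*\|+2(1+K_1)s(x)\le\rho$ whenever $(x,F(x))\in\mathcal U_*$. Put $M_*=\max\{K_1,1/c,1/c_1\}$.

Let $z^0=x,z^1,\dots$ be the points of the run. As long as they lie in the $\rho$-ball,
$$
\|z^{j+1}-z^j\|\le(1+K_1)s(z^j)\le(1+K_1)2^{-j}s(x).
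$$
By induction, they never leave this ball. All points $z^j$ with $j\ge1$ lie in $W(x)\cap V$, so (A2) gives the sign condition in (7). Every step is therefore accepted. □

The next result applies to any final run, whichever pattern produced it. It needs no error bound.

**Proposition 4.6** *Let $\{z^j\}$ be a final run with pattern $\pi$. Then $z^j$ converges to some $\bar x\in X$, and $r(z^j)\to0$. Every accumulation point of $(z^j,F(z^j))$ is a solution pair with pattern $\pi$. If $F$ has a trace at $\bar x$ on $W(z^0)$, the convergence is Q-superlinear. For a $C^{1,1}$ trace, it is Q-quadratic.*

**Proof.** Put $s_j=s(z^j)$. By (6), $s_{j+1}\le s_j/2$ and $\|z^{j+1}-z^j\|\le(1+M)s_j$. Hence the sequence converges, and
$$
\|z^j-\bar x\|\le Ks_j,\qquad K:=2(1+M). \tag{12}
$$
Also $t(z^j)\to0$ and $F_E(z^j)\to0$ by (6). Together with (7), this shows that each accumulation point satisfies (1) and has pattern $\pi$. Since $[-\infty,\infty]^n$ is compact, it follows that $r(z^j)\to0$.

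Let $G$ be a trace at $\bar x$ on $W(z^0)$. Then $G(\bar x_I)=0$ by (4). By (6) and (12), all parts of Lemma 4.4 apply for large $j$, with $\bar x$ in place of $x^*$. Thus
$$
\|z^{j+1}-\bar x\|\le Ks_{j+1}\le K\varepsilon(z^j)s_j=O\big(\varepsilon(z^j)\,\|z^j-\bar x\|\big).
$$
Here $\varepsilon(z^j)\to0$. For a $C^{1,1}$ trace, $\varepsilon(z^j)=O(s_j)=O(\|z^j-\bar x\|)$. □

We arrive at the main result. If $F$ is continuous at $x^*$, its hypothesis on the sequence just says that $x^*$ is an accumulation point of the iterates.

**Theorem 4.7** *Let Algorithm 3.2 use any global strategy. Suppose that a face regular solution pair $(x^*,w^*)$ is an accumulation point of the pairs $(x,F(x))$ formed from the iterates. Then:*

*(a) The whole sequence of iterates lies in $X^\circ$ and converges to $x^*$, and its residuals tend to zero.*

*(b) There is a final run, and it has the pattern of $(x^*,w^*)$. Thus each late iteration solves exactly one linear system, of dimension $|I|$.*

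*(c) The convergence is Q-superlinear.*

*(d) If the trace is a $C^{1,1}$ trace, the convergence is Q-quadratic.*

**Proof.** Suppose that there is no final run. Then all iterates are base points. Hence there is $k\ge M_*$ such that $(x^k,F(x^k))$ is close enough to $(x^*,w^*)$ for Propositions 4.3 and 4.5 to apply. Step (S.1) tries the pattern of $(x^*,w^*)$ at $x^k$, and this run is never abandoned. This is a contradiction.

So there is a final run. By Proposition 4.6, its limit is $x^*$ and its pattern is that of $(x^*,w^*)$. A trace on $X^\circ$ is a trace on every fan, so Proposition 4.6 also gives (c) and (d). □

Combining the local and global results, we can dispense with the hypothesis on the sequence.

**Theorem 4.8** *Let $F$ be continuous on $X$ and have a $C^{1,1}$ trace at every solution, as is the case if $F$ is facewise smooth. Assume one of the following.*

*(i) $F$ is a $P_*$ mapping, $S\ne\emptyset$, and (2) holds at every solution.*

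*(ii) $X$ is bounded, $F'$ is a $P_0$-matrix on $X^\circ$, and (A3) holds at every solution.*

*Then, for every $x^0\in X^\circ$, Algorithm 3.2 with the barrier strategy has a final run and converges Q-quadratically to a solution.*

**Proof.** Suppose that there is no final run. By Theorem 4.2, the base points are bounded and have an accumulation point $x^*\in S$. Conditions (A1), (A2) and (A4) hold at $x^*$.

In case (ii), (A3) holds by assumption. In case (i), Theorem 4.2(b) shows that every solution satisfies $\bar x_A=b$ and $F_E(\bar x)=0$, so (A3) follows from Lemma 2.4(c). Thus $x^*$ is face regular, which contradicts Theorem 4.7(b).

Hence there is a final run. By Proposition 4.6, its limit is a solution with the pattern of the run, and the convergence is Q-quadratic. □

We note three consequences.

* If $F$ is facewise smooth, $X$ is bounded and $F'$ is a $P_0$-matrix on $X^\circ$, then (ii) holds for $F-q$ for almost every $q$, by Proposition 2.5(b).
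* In case (i), Hölder continuity is unnecessary if $F$ is continuous, monotone and $C^{1,1}$ on each open face, and all solutions are strictly complementary. This follows from Proposition 2.6.
* Let $F$ be facewise smooth and satisfy (2) at just one solution, with no monotonicity. Then Proposition 2.5(c) and the proof above give Q-quadratic convergence for any strategy that draws its base points from a dense sequence. Such restarts carry no guarantee of efficiency.

## 5 Examples

Our first example has logarithmic singularities at the solution. Let $m$ chemical species, with amounts $v\ge0$, be partitioned into phases. If species $i$ belongs to phase $P$, put $\ell_i(v):=\ln\big(v_i/\sum_{j\in P}v_j\big)$. Ideal equilibrium under the balance equations $Dv=a$ is the MCP on $X=\mathbb R_+^m\times\mathbb R^p$ with
$$
F(v,\lambda)=\big(q+\ell(v)-D^T\lambda,\ Dv-a\big). \tag{13}
$$
If a phase with at least two species is absent at a solution, then $F$ has no limit there and is unbounded nearby.

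**Proposition 5.1** *Suppose that (13) has a solution pair with $\bar w$ finite and $\bar v_i+\bar w_i>0$ for all species $i$. Then Algorithm 3.2 with the barrier strategy converges Q-quadratically to a solution from every $x^0\in X^\circ$, with either choice of $B$. Neither uniqueness nor a rank condition on $D$ is needed.*

**Proof.** The Jacobian $\ell'(v)$ is block diagonal, with blocks $\operatorname{diag}(1/v_i)-\mathbf 1\mathbf 1^T/\sum_{j\in P}v_j$. By the Cauchy–Schwarz inequality, each block is positive semidefinite with kernel spanned by $v_P$. Hence $F$ is monotone.

At any solution pair, $A$ is a union of phases, since otherwise $w_i^*=-\infty$ for some $i\in A$. Thus $\ell_A$ is constant on each fan, and all other terms of $F$ are smooth near the solution. So $F$ has a $C^{1,1}$ trace on each fan, also in the sense required for exact derivatives. By Proposition 4.6, every final run converges Q-quadratically.

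Suppose that there is no final run. Theorem 4.2(b) gives an accumulation point $(x^*,w^*)$, with $x^*=(v^*,\lambda^*)$, for which $E=I$. Since $F_I$ does not involve $\ell_A$, (A1) holds with a $C^{1,1}$ trace. On a fan, $F_A$ varies only through $D^T\lambda$, so (A2) holds.

To verify (A3), let $J$ be the set of present species, let $D_J$ contain the corresponding columns of $D$, and put $Q=\ell_J'(v_J^*)$. A vector $(\Delta v,\Delta\lambda)\in\ker G'(y^*)$ satisfies
$$
Q\Delta v=D_J^T\Delta\lambda,\qquad D_J\Delta v=0.
$$
Then $\Delta v^TQ\Delta v=0$, so $Q\Delta v=0$ and $D_J^T\Delta\lambda=0$. Therefore $\Delta v$ only rescales the present phases and leaves $\ell_J$ unchanged. It follows that $G(y^*+(\Delta v,\Delta\lambda))=0$ for all small kernel vectors. Lemma 2.4(a) gives (A3), and we have contradicted Theorem 4.7(b). □

The second example shows that a modulus is needed. On $X=[0,\infty)\times\mathbb R$, consider
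$$
F(x)=(1,\ x_2-\psi(x_1)),\qquad \psi\in C[0,\infty)\cap C^\infty(0,\infty). \tag{14}
$$
The Jacobian is a $P_0$-matrix. The unique solution $x^*=(0,\psi(0))$ is strictly complementary, and $G(y)=y-\psi(0)$. All requirements of face regularity hold, except possibly the admissibility of $\omega$.

**Proposition 5.2** *Consider any deterministic method that, in each iteration $k$, evaluates $F$ and its derivatives at finitely many points of $X^\circ$ and returns a point $x^k$.*

*(a) For every positive sequence $\epsilon_k\to0$, there is a problem (14) for which $\|x^k-x^*\|\ge\epsilon_k$ infinitely often.*

*(b) Let $0<\theta\le1$. Suppose that, for $\psi=0$, the first $k$ iterations use only points with $x_1\ge t>0$. Then $\|x^k-x^*\|\ge t^\theta/3$ for some problem (14) in which $\psi$ is $\theta$-Hölder continuous with constant one.*

**Proof.** Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, $\chi=0$ on $[1/2,\infty)$ and $|\chi'|\le3$.

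(b) The functions $\pm\frac13t^\theta\chi(\cdot/t)$ have Hölder constant at most $3^{\theta-1}\le1$. They vanish near all points used, so both produce the same $x^k$. The two solutions are $2t^\theta/3$ apart.

(a) Start with $\psi_0=0$. Given $\psi_m$, choose $k_m$ larger than its predecessors and such that $\epsilon_{k_m}\le\frac23\,4^{-m}$. Run $k_m$ iterations for $\psi_m$. Choose $t_m\in(0,2^{-m})$ below all earlier $t_j$ and below the first coordinate of every point used. Set
$$
\psi_{m+1}:=\psi_m\pm4^{-m}\chi(\cdot/t_m),
$$
with the sign chosen so that $|x_2^{k_m}-\psi_{m+1}(0)|\ge4^{-m}$.

The $\psi_m$ converge uniformly to a function $\psi$, and the sum defining $\psi$ is locally finite on $(0,\infty)$. Hence $\psi$ has the smoothness required in (14). It agrees with $\psi_m$ near all points used in the first $k_m$ iterations, so the method returns the same $x^{k_m}$. Since $|\psi(0)-\psi_{m+1}(0)|\le4^{-m}/3$, the error at iteration $k_m$ is at least $\frac23\,4^{-m}$. □

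By (b), guaranteeing an error of order $e^2$ on the $\theta$-Hölder class requires evaluations at a gap of order at most $e^{2/\theta}$. This is the speed of approach that (3) prescribes when the gap is of order $e$.

## 6 Concluding Remarks

A strictly feasible method can converge quadratically without differentiability at the solution. It suffices to have a smooth trace on the active face, an error bound for that trace, a prescribed modulus and stable signs.

The approach has costs. Before the final run, a base point may start up to $2n+1$ runs, whereas [14] tries one active set. The gaps decrease very rapidly, which Proposition 5.2 shows to be unavoidable in part. An implementation should therefore store them as separate variables. Our analysis is in exact arithmetic, and we have not tested the method numerically.

We also leave one case open. For singular problems outside the $P_*$ class, we do not know whether the error bound (2) can replace (A3) without restarts.

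## References

[1] G. Alefeld and X. Chen: *A regularized projection method for complementarity problems with non-Lipschitzian functions.* Mathematics of Computation 77, 2008, pp. 379–395.

[2] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen: *The watchdog technique for forcing convergence in algorithms for constrained optimization.* Mathematical Programming Study 16, 1982, pp. 1–17.

[3] X. Chen: *A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator.* Computing Supplementum 15, 2001, pp. 79–90.

[4] R.W. Cottle, J.-S. Pang and R.E. Stone: *The Linear Complementarity Problem.* Academic Press, 1992.

[5] H. Dan, N. Yamashita and M. Fukushima: *A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions.* Mathematics of Operations Research 27, 2002, pp. 743–754.

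[6] A.N. Daryina, A.F. Izmailov and M.V. Solodov: *A class of active-set Newton methods for mixed complementarity problems.* SIAM Journal on Optimization 15, 2004, pp. 409–429.

[7] F. Facchinei, A. Fischer and M. Herrich: *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions.* Mathematical Programming 146, 2014, pp. 1–36.

[8] F. Facchinei, A. Fischer and C. Kanzow: *On the accurate identification of active constraints.* SIAM Journal on Optimization 9, 1998, pp. 14–32.

[9] F. Facchinei and C. Kanzow: *Beyond monotonicity in regularization methods for nonlinear complementarity problems.* SIAM Journal on Control and Optimization 37, 1999, pp. 1150–1161.

[10] A. Fischer, M. Herrich, A.F. Izmailov and M.V. Solodov: *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions.* Computational Optimization and Applications 63, 2016, pp. 425–459.

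[11] A. Fischer and N. Strasdat: *An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions.* Pure and Applied Functional Analysis 8, 2023.

[12] O. Güler: *Existence of interior points and interior paths in nonlinear monotone complementarity problems.* Mathematics of Operations Research 18, 1993, pp. 128–147.

[13] G. Haeser, H. Liu and Y. Ye: *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary.* Mathematical Programming 178, 2019, pp. 263–299.

[14] C. Kanzow: *Strictly feasible equation-based methods for mixed complementarity problems.* Numerische Mathematik 89, 2001, pp. 135–160. Numbering follows Preprint 145, University of Hamburg, August 1999.

[15] C. Kanzow and A. Klug: *An interior-point affine-scaling trust-region method for semismooth equations with box constraints.* Computational Optimization and Applications 37, 2007, pp. 329–353.

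[16] M. Kojima, N. Megiddo and T. Noma: *Homotopy continuation methods for nonlinear complementarity problems.* Mathematics of Operations Research 16, 1991, pp. 754–774.

[17] C.-P. Lee and S.J. Wright: *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions.* arXiv:2602.10470, 2026.

[18] A.S. Lewis and C. Wylie: *Active-set Newton methods and partial smoothness.* arXiv:1902.00724, 2019.

[19] J.J. Moré and W.C. Rheinboldt: *On P- and S-functions and related classes of n-dimensional nonlinear mappings.* Linear Algebra and its Applications 6, 1973, pp. 45–68.

[20] D. Sun, R.S. Womersley and H. Qi: *A feasible semismooth asymptotically Newton method for mixed complementarity problems.* Mathematical Programming 94, 2002, pp. 167–187.

[21] M. Ulbrich: *Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems.* SIAM Journal on Optimization 11, 2001, pp. 889–917.

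[22] Y. Wu, S. Pan and X. Yang: *A regularized Newton method for $\ell_q$-norm composite optimization problems.* SIAM Journal on Optimization 33, 2023, pp. 1676–1706.

[23] N. Yamashita and M. Fukushima: *On the rate of convergence of the Levenberg–Marquardt method.* Computing Supplementum 15, 2001, pp. 239–249.
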